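# A Race Between Two Naive Present-Biased Agents Can Simulate Any Bimatrix Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saraf, Karlin and Morgenstern showed that a small reward for finishing first can keep two naive present-biased agents on the optimal path of a task graph, provided that this path is *dominant* (also uniquely quickest). They asked what equilibria look like in general. We show that they are as rich as those of arbitrary two-player games. For all rational $b>1$ and $0<r<2(b-1)$, the Nash equilibria of any bimatrix game can be encoded exactly in the finishing times of a race with bias $b$ and reward $r$, on a graph with a dominant path of cost 1. On such graphs, finding an exact mixed equilibrium is PPAD-complete in this range of parameters and takes polynomial time outside it.

On general graphs, it is NP-hard to tell whether a small reward admits a nearly optimal equilibrium or every reward for finishing early leaves the cost exponentially high. When agents may abandon the task, deciding whether both can be made to finish is NP-hard for mixed equilibria and polynomial for pure ones. Finally, the conjecture that extra competitors do not much reduce the per-agent reward holds on all graphs with a dominant path, but is false in general.

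## 1 Introduction

Behavioral game theory asks which classical predictions survive when players have the biases that people actually display. One of the best documented is *present bias*, the tendency to give today's costs extra weight. Kleinberg and Oren [8] model it on a task graph. An agent walks from a source to a sink, inflating the cost of the next edge by a factor $b>1$. A *naive* agent expects to be unbiased tomorrow, so they keep making plans and dropping them. This can cost them exponentially more than the optimum.

Saraf, Karlin and Morgenstern [13] proposed competition as a remedy: two agents traverse the same graph, and the first to finish is rewarded. Their results invite a general theory that predicts the outcome of such a race and identifies the graphs on which it helps. There is reason to hope for one. The agents interact only through their finishing times, and without bias the race is equivalent to a zero-sum game.

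We show that any amount of present bias destroys this structure. Think of a student who chooses between two projects by imagining when each would be handed in, and who then misses the imagined date. The choice records a comparison between two finishing times, but the student actually finishes at a third. A few such abandoned plans let an agent inspect the opponent's distribution of finishing times and respond in a way that has nothing to do with the value of winning. This is enough to make two racing agents play any two-player game.

### 1.1 Prior Work

The closest work is [13]. It proves that a dominant path is an equilibrium once the reward is large enough, and it gives a polynomial algorithm for the rewards that make a given path a symmetric pure equilibrium. With private biases, it constructs an equilibrium on one family of graphs, the fans. We address three questions that it leaves open:

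1. On which graphs do good Bayes-Nash equilibria exist, and what do equilibria look like?
2. If agents may abandon the task, can one efficiently decide whether a reward budget suffices for both to finish?
3. Is it true, as conjectured there, that more competitors do not significantly reduce the reward needed per agent?

Earlier hardness results for task graphs concern a single agent. They cover editing the graph or placing rewards throughout it [1, 2, 14], and predicting an agent who also has sunk-cost bias [9]. In our setting the designer chooses just one number, and predicting an agent's response is easy. Chen and Liu [5] solve a different contest, in continuous time, with a present-biased leader. We know of no earlier hardness result for the race of [13].

Several of our tools are borrowed. Balancing groups of strategies with a zero-sum game is standard in PPAD reductions [4, 6]. We also use imitation as in McLennan and Tourky [10], and a variant of the threshold games of Papadimitriou and Peng [12]. That naive agents can be steered by rewards they never collect was observed in [8, 14]. Our main theorem is similar in spirit to the result of Bossert and Sprumont [3] that backward induction can rationalize every choice function. The new ingredient is a way to compile programs into task graphs.

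### 1.2 The Model

We use the model of [13]. A task graph is a directed acyclic graph with nonnegative edge costs, in which every vertex lies on a path from the source $s$ to the sink $t$. Each edge takes one unit of time. Write $d(v)$ for the cheapest cost from $v$ to $t$, and $\mathrm{OPT}=d(s)$. A path is *dominant* if it is cheapest and has fewer edges than every other $s$–$t$ path.

Unless stated otherwise there are two agents. They do not observe each other. The first to reach $t$ receives $r$, and ties split the reward evenly. An agent therefore faces a nonincreasing *schedule* $R(\ell)$, the expected reward for finishing at time $\ell$. If the opponent finishes at the random time $T$, then

$$R(\ell)=r\left(\Pr[T>\ell]+\tfrac12\Pr[T=\ell]\right). \tag{1}$$

The *net cost* of a way to finish is its cost minus its reward. An agent with bias $b$ who is at $u$ after $\tau$ steps gives the edge $(u,v)$ the *perceived cost*

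$$b\,c(u,v)+\min_{P:\,v\to t}\big(c(P)-R(\tau+1+|P|)\big).$$

A path is *naive* if each of its edges minimizes the perceived cost. Ties may be broken in any way.

Biases are private and are drawn independently from a distribution $F$ on $[1,\infty)$. A point mass gives a *common bias*. We call $F$ *$\beta$-biased* if it is supported on $[\beta,\infty)$. A strategy assigns a distribution over paths to each bias. In an *equilibrium*, each agent almost surely takes a path that is naive for their own bias and for the schedule induced by the others. The *outcome* of an equilibrium is the list of the agents' finishing-time distributions. All inputs to algorithms are rational.

### 1.3 Summary of Results

Section 2 records the easy cases. Section 3 shows how to make a naive agent run a program.

Section 4 contains the main result. Fix $\beta>1$ and $0<r<2(\beta-1)$. From any bimatrix game we build a graph whose equilibrium outcomes are exactly the pairs of encoded Nash equilibria of that game (Theorem 1). The graph has a dominant path of cost 1, each agent makes a bounded number of decisions, and the same graph works for every $\beta$-biased distribution. For a common bias, this shows that the reward which guarantees optimal behavior is exactly the threshold for computational tractability (Corollary 1).

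Section 5 turns to the designer. On general graphs it is NP-hard to distinguish an achievable cost ratio of $1+\varepsilon$ from an unavoidable exponential one (Theorem 2). The same method answers the question about abandonment (Theorem 3).

Section 6 considers symmetric equilibria with $m$ agents. On a graph with a dominant path, the per-agent reward needed for optimal behavior with probability $p$ varies with $m$ by a factor of at most $1/p^2$ (Theorem 4). If biases are bounded away from 1, three extra edges make it fall like $1/m$ (Theorem 5).

## 2 Nash Equilibria with Unbiased Agents or Large Rewards

We begin with the cases where the race is simple. Suppose that $G$ has a dominant path $O$ of length $L$. The largest temptation to leave $O$ is

$$g(b)=\max\Big\{0,\ \max\big(b\,c(u,v^*)+d(v^*)-b\,c(u,v)-d(v)\big)\Big\},$$

where $(u,v^*)$ ranges over the edges of $O$ and $(u,v)$ over the other edges leaving $u$. The next lemma is essentially the argument of [13, Theorem 2].

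**Lemma 1.** *The path $O$ is naive if $R(L)-R(L+1)\ge g(b)$, and only if $R(L)\ge g(b)$. The function $g$ is continuous and nondecreasing on $[1,\infty)$, and $g(b)\le (b-1)\max_{e\in O}c(e)$.*

*Proof.* The rest of $O$ is both cheapest and quickest, so $(u,v^*)$ has perceived cost $b\,c(u,v^*)+d(v^*)-R(L)$. Every plan that uses $(u,v)$ finishes after time $L$. The perceived cost of $(u,v)$ therefore lies between $b\,c(u,v)+d(v)-R(L+1)$ and $b\,c(u,v)+d(v)$. This proves the first claim.

Since $c(u,v^*)+d(v^*)\le c(u,v)+d(v)$, we get the upper bound on $g$. In particular $g(1)=0$. As $g$ is a nonnegative maximum of finitely many affine functions, it is continuous and nondecreasing. ∎

**Proposition 1.** *For two agents with common bias $b$, an equilibrium can be found in polynomial time if $b=1$, if $r=0$, or if there is a dominant path $O$ and $r\ge 2(b-1)\max_{e\in O}c(e)$.*

*Proof.* If $b=1$, the naive paths are those of least net cost. So each agent effectively picks a length $\ell$ and pays the cheapest cost $c_\ell$ of that length. Add $c_{\ell'}-r/2$ to each agent's payoff, where $\ell'$ is the opponent's choice. Best responses are unchanged and the game becomes zero-sum (compare [11]), so linear programming solves it.

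If $r=0$, the agents do not interact. In the last case, an opponent on $O$ gives $R(L)-R(L+1)=r/2$, and Lemma 1 shows that $(O,O)$ is an equilibrium. ∎

## 3 Programming a Naive Agent

Our constructions use a window of finishing times, which we call *slots* $0,1,\dots,S$. Slot $\ell$ is time $\tau_0+\ell$, and we write $R_\ell=R(\tau_0+\ell)$. The offset $\tau_0$ is chosen last, just large enough for all the paths below to fit.

A *program* of depth $h$ and scale $\rho>0$ is a rooted acyclic graph of *tests* and *leaves*. Each leaf is labeled by a slot. Each test has a level in $\{1,\dots,h\}$, with the root at level 1, and a nonempty list of *options*. Option $j$ has a slot $\ell_j$, an offset $\theta_j\in[0,\rho]$, and a successor, which is a leaf or a test of higher level.

A *run* on the schedule $R$ starts at the root. At each test it picks any option minimizing $\theta_j-R_{\ell_j}$ and moves to that option's successor. In particular, a test with two options can *compare* $R_\ell-R_{\ell'}$ with a constant in $[-\rho,\rho]$. The answer is "$\ge$" or "$\le$", and at equality either answer is possible.

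We turn a program into a graph as follows. There is a vertex for each test, option and leaf. Zero-cost edges join each test to its options, and a zero-cost path joins each option to its successor. We pad these paths so that tests of level $i$ lie $2(i-1)$ steps after the root and leaves lie $2h$ steps after it.

There is also one long zero-cost path ending at $t$. An *exit* with cost $a$ and slot $\ell$ is an edge of cost $a$ that joins this path at the point that leads to finishing in slot $\ell$. Fix $\beta>1$, set $\Lambda=3\rho(h+1)$, and choose $K$ with

$$(\beta-1)K>\Lambda+\rho. \tag{2}$$

An option of level $i$ with slot $\ell$ and offset $\theta$ gets an exit with cost $K+3\rho i+\theta$ and slot $\ell$. Each leaf gets an exit with cost $K+\Lambda$ and its own slot.

The agent will always plan to take the exit of the option they choose, and will never take it.

**Lemma 2.** *Let $b\ge\beta$, and let $R$ be nonincreasing with $R_0-R_S\le\rho$. From the root, the naive paths are exactly the runs of the program, each followed by the exit of its leaf.*

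*Proof.* Consider an option of level $i$. Every later exit costs at least $K+3\rho(i+1)$, which is at least $2\rho$ more than the option's own exit. Rewards differ by at most $\rho$, so the option's own exit has the least net cost. At the test, the perceived cost of moving to option $j$ is thus $K+3\rho i+\theta_j-R_{\ell_j}$. The agent has exactly the choices that the program has.

Once the agent stands at the option, its exit has perceived cost at least $\beta K-R_0$. Moving on costs nothing today, and some leaf is reachable. So moving on has perceived cost at most $K+\Lambda-R_S$, which is strictly smaller by (2). ∎

## 4 General Nash Equilibria

We can now state the main theorem. A *decision* is a vertex with more than one outgoing edge.

**Theorem 1.** *Fix rationals $\beta>1$ and $0<r<2(\beta-1)$. From any bimatrix game $\Gamma$ one can construct in polynomial time a task graph $G$ with the following properties.*

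1. *The edge $(s,t)$ has cost 1 and is a dominant path. The edge costs, and the number of decisions on any path, are bounded in terms of $\beta$ and $r$ alone.*
2. *Each Nash equilibrium $e$ of $\Gamma$ has an associated finishing-time distribution $\Phi(e)$. A single affine map, computable in polynomial time, recovers $e$ from $\Phi(e)$.*
3. *For every $\beta$-biased $F$, the equilibrium outcomes of the race on $G$ with reward $r$ are exactly the pairs $(\Phi(e),\Phi(e'))$, where $e$ and $e'$ are Nash equilibria of $\Gamma$.*

In particular, the symmetric outcomes are in bijection with the Nash equilibria of $\Gamma$. We first rewrite $\Gamma$ using only quantities that an agent can read from a schedule. We then give the program, and finally analyze the race.

### 4.1 Threshold Systems

A *threshold system* has variables $z_i$ and one affine function $f_i(z)$ for each. A *solution* is a vector $z$ such that, for all $i$,

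$$z_i\in[0,1],\qquad f_i(z)>0\Rightarrow z_i=1,\qquad f_i(z)<0\Rightarrow z_i=0. \tag{3}$$

The system is *simple* if it has an even number $2N$ of variables and every $f_i$ has the form $\xi-\xi'+\text{constant}$. Here each of $\xi$ and $\xi'$ is $0$, a variable, or an average $(z_{2k-1}+z_{2k})/2$.

**Lemma 3.** *From $\Gamma$ one can compute in polynomial time a simple system and a list of its variables, such that doubling these variables maps the solutions bijectively to the Nash equilibria of $\Gamma$.*

*Proof.* Suppose that each player has at most $k$ strategies. Rescale the payoff matrices $A$ and $B$ to have entries in $[0,1/(2k)]$. Take variables $p_i,q_j,\alpha,\alpha'$ with the respective functions

$$\tfrac14+(Aq)_i-\alpha,\qquad \tfrac14+(B^{\top}p)_j-\alpha',\qquad \sum_i p_i-\tfrac12,\qquad \sum_j q_j-\tfrac12 .$$

Consider a solution. If $\sum p_i<1/2$, then $\alpha=0$, which forces every $p_i=1$. If $\sum p_i>1/2$, then $\alpha=1$, which forces every $p_i=0$. Both are contradictions, so $\sum p_i=1/2$.

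Each $p_i$ is now below 1. Hence (3) says that $\alpha\ge\frac14+(Aq)_i$ for all $i$, with equality when $p_i>0$. The same reasoning applies to $q$. So the solutions correspond exactly to the Nash equilibria $(2p,2q)$, and $p,q$ determine $\alpha,\alpha'$.

It remains to make the system simple. Let $\xi$ be a variable, an allowed average, or a constant in $[0,1]$. A new variable $y$ with function $\xi-y$ satisfies (3) exactly when $y=\xi$. We can thus create constants and copies. We can also average any two variables, by first copying them to a fresh pair of positions $2k-1,2k$. Constant variables fill any unused positions.

Now take one of the original functions $f$. Clear denominators and expand the coefficients in binary, so that $f=\Sigma_+-\Sigma_-+\text{constant}$. Each of $\Sigma_\pm$ is a sum of polynomially many terms $2^ez_j$ with $0\le e\le E$, where $E$ is polynomially bounded. Repeated averaging with 0 produces $2^{e-E}z_j$. Pad both sums with zeros to the same number $2^D$ of terms, and average along a binary tree. This gives variables equal to $2^{-E-D}\Sigma_\pm$, so we may replace $f$ by a simple function equal to $2^{-E-D}f$. Every new variable is determined by the original ones. ∎

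### 4.2 The Program

Fix a simple system with $2N$ variables, and take $\rho=r$ and $S=12N+2$. Leaves use only the odd slots, which we divide in time order into three groups:

- group 0 consists of $3N$ *value slots*;
- group 1 consists of $3N$ *check slots*;
- group 2 consists of one *idle slot*.

Suppose that the opponent always finishes in an odd slot. Multiply probabilities by $15N$ and call the results *masses*. Let $M_\ell$ be the mass before slot $\ell$ plus half the mass in it. By (1),

$$R_\ell=r\big(1-M_\ell/(15N)\big).$$

A test can therefore minimize $M_{\ell_j}+a_j$ for any constants $a_j\in[0,15N]$. It can also compare $M_\ell-M_{\ell'}$ with any constant. (If the constant is outside $[-15N,15N]$, the answer is fixed and we omit the test.)

Let $x_1,\dots,x_{3N}$ be the opponent's masses in the value slots, with partial sums $X_j$. Define

$$z_{2k-1}=X_{3k-2}-(5k-4),\qquad z_{2k}=X_{3k-1}-(5k-2).$$

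We call the value slots $3k-2,3k-1,3k$ *block $k$*. We say that $x$ *encodes* $z$ if every block has mass 5. In that case

$$(x_{3k-2},\,x_{3k-1},\,x_{3k})=(1+z_{2k-1},\ \ 2+z_{2k}-z_{2k-1},\ \ 2-z_{2k}). \tag{4}$$

We have $M_0=0$, and each $X_j$ is the value of $M$ at an even slot. Because ties split the reward, the value of $M$ at the middle slot of block $k$ is $(z_{2k-1}+z_{2k})/2+5k-3$. So one test can compare any $z_i$ or any $f_i(z)$ with a constant. We use four routines.

**Raise$(i)$.** Compare $z_i$ with 0, and say yes on "$\le$". Otherwise compare $z_i$ with 1, and say no on "$\ge$". Otherwise compare $f_i(z)$ with 0, and say yes on "$\ge$" and no on "$\le$".

Yes is possible exactly when $z_i\le0$, or $z_i\in[0,1]$ and $f_i(z)\ge0$. No is possible exactly when $z_i\ge1$, or $z_i\in[0,1]$ and $f_i(z)\le0$. So both are possible exactly when (3) holds for $i$.

**Check.** Choose $k\in\{1,\dots,N\}$ minimizing $X_{3k}-5k$. If Raise$(2k-1)$ says yes, return $3k-2$. Otherwise, if Raise$(2k)$ says yes, return $3k-1$. Otherwise return $3k$.

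**Lemma 4.** *Suppose that $X_{3N}=5N$. If Check can return every $j$ with $x_j>0$, then $x$ encodes a solution. Conversely, if $x$ encodes a solution, then every $x_j$ is positive and Check can return every $j$.*

*Proof.* The last nonempty block $k$ has $X_{3k}=5N$. Since Check can choose it, $5N-5k\le X_{3N}-5N=0$. So $k=N$ and the minimum is 0. Hence $X_{3k}\ge5k$ for all $k$, with equality for nonempty blocks. If $X_{3k-3}=5(k-1)$, then block $k$ is nonempty, and so $X_{3k}=5k$. By induction every block has mass 5.

Fix a block $k$ and suppose that $x_{3k}=0$. Then $z_{2k}=2$, so Raise$(2k)$ cannot say yes and $x_{3k-1}=0$. Then $z_{2k-1}=4$, so $x_{3k-2}=0$ for the same reason. This is impossible, as the block has mass 5.

Thus $x_{3k}>0$. Both calls to Raise can therefore say no, and both variables are nonnegative. By (4), $x_{3k-2}>0$, so Raise$(2k-1)$ can say yes and $z_{2k-1}\le1$. By (4) again, $x_{3k-1}>0$, so Raise$(2k)$ can say yes. Both variables satisfy (3).

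Conversely, if $x$ encodes a solution, the masses in (4) are positive. All blocks tie in the first test, and every call to Raise can give either answer. ∎

Lemma 4 describes an agent who responds to their own distribution. In a race each agent responds to the other's, so two more routines are needed to control asymmetric equilibria.

**Copy.** Let $y_j$ be the opponent's masses in the check slots, with partial sums $Y_j$. Return a $j\in\{1,\dots,3N\}$ minimizing $Y_{j-1}-\frac53(j-1)$.

This is one test, since $M$ equals $X_{3N}+Y_{j-1}$ just before check slot $j$. Suppose that $Y_{3N}=5N$. Then $Y_j-\frac53j$ takes the same value at $0$ and at $3N$, so any returned $j$ satisfies $y_j\ge5/3$. If all $y_j$ equal $5/3$, every $j$ can be returned.

**Group.** Let $\mu_0,\mu_1,\mu_2$ be the opponent's masses in the three groups, with indices modulo 3. Compare each with $5N$. If the answers are not all the same, return the unique $a$ for which $\mu_{a-1}$ was answered "$\ge$" and $\mu_{a+1}$ was answered "$\le$". Otherwise return 0.

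Three identical answers imply that all three masses equal $5N$. So the returned $a$ always satisfies

$$\mu_{a-1}\ge5N\ge\mu_{a+1}. \tag{5}$$

If the three masses are equal, every $a$ can be returned.

The full program first runs Group, and then acts on the result:

- On 0, it runs Copy and finishes in the **value** slot with the returned index.
- On 1, it runs Check and finishes in the **check** slot with the returned index.
- On 2, it finishes in the idle slot.

The program has size $O(N)$ and depth at most $h=10$.

### 4.3 The Equilibria of the Race

*Proof of Theorem 1.* Apply Lemma 3, and compile the program above with a constant $K\ge2$ satisfying (2). In front of the root we place a fan.

Let $\delta=(\beta-1-r/2)/2>0$, and let $H$ be the least integer with $1+H\delta>K+\Lambda+r$. Take a zero-cost path $s=v_0,v_1,\dots,v_H$ followed by a zero-cost edge to the root. Give each $v_i$ an edge to $t$ of cost $1+i\delta$. The edge $(s,t)$ is dominant, and each path has at most $H+21$ decisions. This proves property 1.

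By (1), $R(\ell)-R(\ell+1)\le r/2$ against any opponent. At $v_i$ with $i<H$, the perceived cost of finishing thus exceeds that of moving on by at least

$$\beta(1+i\delta)-\big(1+(i+1)\delta\big)-r/2\ \ge\ \beta-1-\delta-r/2\ >\ 0 .$$

At $v_H$ the agent moves on by the choice of $H$. So both agents reach the root, whatever their biases. By Lemma 2 they run the program and finish in odd slots.

Now fix an equilibrium. Write $\mu,x,y$ for the first agent's masses and $\mu',x',y'$ for the second's. We have the identity

$$\sum_a\mu_a(\mu'_{a-1}-\mu'_{a+1})+\sum_a\mu'_a(\mu_{a-1}-\mu_{a+1})=0 .$$

By (5), every term is nonnegative, so every term is zero. Choose $a$ with $\mu_a>0$. Then (5) gives $\mu'_{a-1}=\mu'_{a+1}=5N$, and hence $\mu'_a=5N$. By symmetry, both agents put mass $5N$ on each group.

Suppose that $x_j>0$. Then Copy can return $j$ on $y'$, so $y'_j\ge5/3$. The second agent therefore uses check slot $j$, which means that Check can return $j$ on $x$. By Lemma 4, $x$ encodes a solution. All $x_j$ are then positive, so $y'_j\ge5/3$ for all $j$. Since these masses sum to $5N$, they all equal $5/3$. The same argument applies to $x'$ and $y$.

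For a Nash equilibrium $e$, let $\Phi(e)$ encode the corresponding solution in the value slots, with mass $5/3$ in each check slot and $5N$ in the idle slot. Each $z_i$ is affine in these masses, which gives property 2. We have shown that every outcome has the form $(\Phi(e),\Phi(e'))$.

Conversely, against any $\Phi(e')$, each of Group, Copy and Check can return all of its values. So for every odd slot, some path that finishes there is naive for all $b\ge\beta$. An agent can mix these paths to obtain $\Phi(e)$. Hence every such pair is an equilibrium outcome. ∎

If $F$ has no atoms, the agents need not randomize: they can use their biases to select among these paths. The theorem then also describes the *pure* Bayes-Nash equilibria, the kind sought in [13].

**Corollary 1.** *Fix a rational common bias $b\ge1$ and a rational reward $r\ge0$. Consider graphs with a dominant path whose most expensive edge costs 1. Finding an exact equilibrium of the two-agent race is PPAD-complete if $0<r<2(b-1)$, and takes polynomial time otherwise.*

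*Proof.* Finding a Nash equilibrium of a bimatrix game is PPAD-hard [4], so hardness follows from Theorem 1. Membership in PPAD is proved in Appendix A. Proposition 1 covers the remaining cases. ∎

## 5 Deciding Whether Competition Helps

A designer may not need a description of all equilibria. They may only want to know whether some reward produces a good one. On general graphs even this is hard, and the gap between the two cases is exponential.

**Theorem 2.** *Fix rationals $\beta>1$ and $\varepsilon>0$. From a CNF formula one can construct in polynomial time a task graph with $n$ vertices and a reward $r\le\varepsilon\,\mathrm{OPT}$ such that the following hold for every $\beta$-biased $F$.*

1. *Without a reward, every agent pays $2^{\Omega(n)}\,\mathrm{OPT}$.*
2. *If the formula is satisfiable, the two-agent race with reward $r$ has a symmetric equilibrium in which each agent pays at most $(1+\varepsilon)\,\mathrm{OPT}$.*
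3. *If it is unsatisfiable, every agent pays $2^{\Omega(n)}\,\mathrm{OPT}$ under every nonincreasing schedule.*

The last case covers every reward, every number of competitors, all prizes that decrease with rank, and all deadlines.

*Proof.* Let $\gamma=(1+\beta)/2$. A *trap* with entry cost $a>0$ and slot $\ell$ is a zero-cost path on $D$ vertices, where the $i$th vertex has an exit with cost $a\gamma^{i-1}$ and slot $\ell$. From outside, a trap has the same least net cost as a single exit of cost $a$. Inside, all exits earn the same reward and $b>\gamma$. So the agent walks to the end and pays $a\gamma^{D-1}$.

By adding a new variable and a unit clause, we may assume that the all-false assignment fails. Let the formula have $k$ variables, and take $\rho=r=1$ and $S=2k+3$. Set $\Delta_i=R_{2i-1}-R_{2i+1}$.

A positive literal of variable $i$ *passes* if comparing $\Delta_i$ with $2/(3k)$ gives "$\ge$". A negative literal passes if comparing $\Delta_i$ with $1/(3k)$ gives "$\le$". Under a fixed schedule, a literal and its negation cannot both pass.

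The program takes the clauses in order, and in each clause tests literals until one passes. If none does, it goes to a *rejecting* leaf with slot $S$. After the last clause comes a final test whose options all have slot $S$ and offset 0. They lead to *accepting* leaves with slots $2,4,\dots,2k+2$.

Compile this program with $K\ge\Lambda/\varepsilon$ satisfying (2). Replace the exit of the rejecting leaf by a trap with the same entry cost and slot. The source has two zero-cost edges:

- one to an *early trap*, with entry cost $K+1$ and slot 0;
- one to a *guard* vertex, which has an exit with cost $K$ and slot $S$, and a zero-cost edge to the root.

Thus $\mathrm{OPT}=K$. Take $D$ to be $S$ plus the number of vertices in the padded program, so that $n=O(D)$.

Every exit beyond the root costs at least $K+3$ and earns at most $R_0$. Each is therefore strictly worse than the early trap. So the agent can move to the guard exactly when $K-R_S\le K+1-R_0$, that is, when $R_0-R_S\le1$. In that case they pass up the guard's exit by (2), and run the program by Lemma 2.

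Hence, under any nonincreasing schedule, the agent either enters a trap or follows an accepting run. An accepting run yields a satisfying assignment, which proves claim 3. With no reward, only negative literals pass, which proves claim 1.

For claim 2, fix a satisfying assignment. Let the opponent finish in slot $2i$ with probability $1/k$ for each true variable $i$, and in slot $2k+2$ otherwise. Then $R_0-R_S=1$, and $\Delta_i$ is $1/k$ for true variables and 0 for false ones. The agent can reach every accepting leaf, and so can reproduce the opponent's distribution. They pay $K+\Lambda\le(1+\varepsilon)K$. ∎

Now suppose, as in [8], that an agent may *abandon* the task at any vertex other than $t$. This move has perceived cost 0. An agent who abandons receives nothing and loses to any agent who finishes. The answer to the second question of [13] depends on whether the agents may randomize.

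**Theorem 3.** *Fix a rational common bias $b>1$. Given a graph and a budget $r$, it is NP-hard to decide whether some reward $r'\le r$ admits an equilibrium in which both agents reach $t$ with probability 1. The same question for pure equilibria can be decided in polynomial time.*

*Proof.* The proof is in Appendix B. ∎

## 6 Bias Uncertainty and the Number of Competitors

Now let $m\ge2$ agents race. Fix $F$, an optimal path, and $p\in(0,1)$. Let $\sigma_m(p)$ be the infimum of the per-agent reward $r/m$ over all $r$ that admit a symmetric equilibrium in which each agent takes this path with probability at least $p$. We read the conjecture of [13] as saying that $\sigma_m(p)$ cannot be much smaller than $\sigma_2(p)$.

Write $b_p=\min\{b:F(b)\ge p\}$, and recall $g$ from Section 2.

**Theorem 4.** *If the optimal path is dominant, then for every $F$ and every $m\ge2$,*

$$p\,g(b_p)\ \le\ \sigma_m(p)\ \le\ g(b_p)/p .$$

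*Proof.* Let $r=m\sigma$, and suppose that each opponent takes the dominant path $O$ with probability $q\ge p$. Let $Z\sim\mathrm{Bin}(m,q)$. An agent on $O$ shares the reward with $\mathrm{Bin}(m-1,q)$ others, and a slower agent is paid only if no opponent takes $O$. Hence

$$R(L)=\frac{\sigma\Pr[Z\ge1]}{q},\qquad R(L+1)\le r(1-q)^{m-1}=\frac{\sigma\Pr[Z=1]}{q}. \tag{6}$$

If this is an equilibrium, the biases that take $O$ have probability at least $p$, so their supremum is at least $b_p$. Lemma 1 gives $g(b_p)\le R(L)\le\sigma/p$, which is the lower bound.

For the upper bound, take $\sigma=g(b_p)/p$. Since $\Pr[Z\ge2]\ge q^2$, equation (6) gives $R(L)-R(L+1)\ge\sigma q\ge g(b_p)$. So whenever $q\ge p$, the path $O$ is naive for every $b\le b_p$. Lemma 5 in Appendix C then supplies the equilibrium. ∎

So the conjecture holds on every graph with a dominant path. It fails once we add a final sprint that every agent plans to run and no agent does.

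**Theorem 5.** *Let $G$ have a dominant path, let $F$ be $\beta$-biased with $\beta>1$, and suppose that $g(b_p)>0$. Put $\kappa=(\beta-1)/(\beta+1)$. Appending three edges to $G$, with costs independent of $m$, gives a graph in which*

$$\frac{g(b_p)}{m}\ \le\ \sigma_m(p)\ \le\ \frac{2g(b_p)}{\kappa m}.$$

*The lower bound holds for all $m\ge2$, and the upper bound for all $m\ge2/(\kappa p)$.*

*Proof.* Let $r=2g(b_p)/\kappa$. Join the old sink to a new one by a zero-cost path of two edges, and also by a single *sprint* edge of cost $(1-\kappa)r$. The optimal path $O^+$ is $O$ followed by the two free edges. Distances are unchanged.

A total reward $r'$ changes the difference between two perceived costs by at most $r'$. So an agent with bias $b$ can take $O^+$ only if $r'\ge g(b)$. The lower bound follows as in Theorem 4.

For the upper bound, offer the reward $r$. Since $\beta(1-\kappa)r>r$, no agent ever sprints. Suppose that the opponents never sprint and that each takes $O^+$ with probability $q\ge p$.

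An agent who stays on $O$ can plan to sprint and win outright, for a net gain of $\kappa r$. An agent who leaves $O$ cannot finish before time $L+2$. As in (6), they expect at most $r/(mq)\le\kappa r/2$. The difference is at least $\kappa r/2=g(b_p)$, so $O^+$ is naive for every $b\le b_p$. Apply Lemma 5 to the set of paths that avoid the sprint. ∎

Each agent expects to take the whole reward, so one fixed reward motivates arbitrarily many of them. This applies in particular to the fan with shifted equal-revenue biases, the example on which the conjecture was based.

## 7 Conclusion

Without bias, a two-agent race on a task graph is equivalent to a zero-sum game. With any naive present bias, it can encode an arbitrary bimatrix game. The theorem of [13] marks a real boundary: for any smaller positive reward than its argument requires, equilibria are PPAD-hard to find. Without a dominant path, it is NP-hard to tell whether competition can remove an exponential loss.

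These are worst-case results about exact equilibria, and several questions remain. Our agents sometimes replace a plan by a quicker one. Does hardness persist if every change of plan delays completion? What happens when the agents are sophisticated, or can watch each other's progress? The question in [13] about sunk-cost bias also remains open.

## References

1. S. Albers and D. Kraft. Motivating time-inconsistent agents: A computational approach. *Theory of Computing Systems*, 2019.
2. T. Belova, Y. Dementiev, A. Ignatiev and D. Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763, 2026.
3. W. Bossert and Y. Sprumont. Every choice function is backwards-induction rationalizable. *Econometrica*, 2013.
4. X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.
5. Z. Chen and Y. Liu. Chasing contests. arXiv:2404.02756, 2024.
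6. C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.
7. K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.
8. J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. *EC*, 2014.
9. J. Kleinberg, S. Oren and M. Raghavan. Planning with multiple biases. *EC*, 2017.
10. A. McLennan and R. Tourky. Simple complexity from imitation games. *Games and Economic Behavior*, 2010.
11. H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory*, 1978.
12. C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.
13. A. Saraf, A. R. Karlin and J. Morgenstern. Competition alleviates present bias in task completion. *WINE*, 2020. arXiv:2009.13741.
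14. P. Tang, Y. Teng, Z. Wang, S. Xiao and Y. Xu. Computational issues in time-inconsistent planning. *AAAI*, 2017.

## A Membership in PPAD

We use the following theorem of Etessami and Yannakakis [7]. Suppose that a self-map of a unit cube is given by a circuit with rational constants and gates for addition, subtraction, maximum, minimum and multiplication by a rational constant. Then finding an exact fixed point is in PPAD.

Expand $G$ in time, so that its vertices are the reachable states $(u,\tau)$. Give each agent a variable $\phi_e\in[0,1]$ for every edge of the expanded graph. Treat the sum of the opponent's variables entering $(t,\ell)$ as $\Pr[T=\ell]$. Equation (1) and dynamic programming then compute every perceived cost $C_e$ with the allowed gates.

We define a new unit flow for each agent by processing the nonterminal states in time order. Let $a$ be the new inflow of a state, with $a=1$ at the source. On its outgoing edges set

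$$\phi'_e=\max\{\phi_e-C_e-\lambda,\,0\},\qquad \lambda=\max_{k\ge1}\frac{W_k-a}{k}.$$

Here $W_k$ is the sum of the $k$ largest values $\phi_e-C_e$ on these edges, which a sorting network computes. We have $\sum_e\phi'_e=\max_{k\ge0}(W_k-k\lambda)=a$. So $\phi'$ is a pair of unit flows, and it lies in the cube.

At a fixed point, $C_e=-\lambda$ if $\phi_e>0$, and $C_e\ge-\lambda$ otherwise. Thus each flow uses only edges of least perceived cost. Decomposing the flows into paths gives an equilibrium. ∎

## B Abandonment

*Proof of Theorem 3.* **Pure equilibria.** Fix the opponent's finishing time $\ell$. At each state, each perceived cost is the minimum of at most three affine functions of $r'$, for winning, tying and losing [13, Lemma 1]. Over all $\ell$, collect the points where these functions cross each other or cross zero. They divide $[0,r]$ into polynomially many points and open intervals, and on each piece the optimal moves are constant.

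For each piece and each $\ell$, a search of the time-expanded graph finds the set $N(\ell)$ of times at which a naive agent can finish. It remains to look for $\ell$ and $\ell'$ with $\ell'\in N(\ell)$ and $\ell\in N(\ell')$.

**Mixed equilibria.** Take the construction of Theorem 2 with $K\ge8\Lambda$, keeping $\rho=1$. Set the budget to $r=7K/4+1$, and make four changes:

- Add a zero-cost edge from $s$ to a *late trap*, with entry cost $K/8$ and a new slot $S+1$.
- Give the final test one more option with slot $S$ and offset 0. It leads to an accepting *late leaf*, whose exit has cost $K/8+\Lambda$ and slot $S+1$.
- Spread the cost of each accepting leaf's exit evenly over $\lceil2b\rceil$ consecutive edges, keeping its slot.
- Take $D$ large enough that the last exit of every trap costs more than $r$.

Suppose that the formula is satisfiable, and offer the reward $r$. Let the opponent finish in slot $S+1$ with probability $1-1/r$, and otherwise use the distribution from Theorem 2. The numbers $\Delta_i$ are as before, and

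$$R_0=7K/4+1,\qquad R_S=7K/4,\qquad R_{S+1}=7K/8 .$$

All three edges at $s$ have perceived cost $-3K/4$. The late leaf has the same net cost as an ordinary leaf with slot $S$, so the proof of Lemma 2 applies unchanged. The agent can reach every accepting leaf, provided that they do not abandon.

On the way to a leaf, each move has perceived cost at most $\Lambda-3K/4<0$. On an exit of total cost $c$, the perceived cost is at most $\frac32c$ minus the reward. This is at most $27K/16-7K/4<0$ for an ordinary accepting leaf, and at most $3K/8-7K/8<0$ for the late leaf. So the agent can reproduce the opponent's distribution, and we have an equilibrium in which both finish.

Now suppose that the formula is unsatisfiable, and let $R$ be any nonincreasing schedule with values in $[0,r]$. An agent in a trap takes no exit before the last, and the last costs more than $r$. So they abandon.

Suppose instead that the agent moves to the guard. The late leaf is strictly worse than the late trap, and every other exit beyond the root is strictly worse than the early trap. The agent's plan must therefore be the guard's exit, and

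$$R_0-R_S\le1,\qquad K-R_S\le K/8-R_{S+1}.$$

By the second inequality, the late leaf has net cost at least $K+\Lambda-R_S$. So each option's own exit is still its best plan. An ordinary leaf is reachable from the guard and from every option of the clause tests, so by (2) the agent takes none of their exits. Unless they abandon first, they follow a run of the clause tests, which ends in the rejecting trap. No agent finishes. ∎

## C Existence of Symmetric Equilibria

Fix $m$, $r$ and $F$. Let $\mathcal P$ be a set of paths that contains every path that is naive for some bias in the support of $F$ against some behavior of the opponents. For a distribution $y$ on $\mathcal P$, let $\mathcal N(b,y)$ be the set of naive paths when the opponents draw their paths independently from $y$.

**Lemma 5.** *Let $O\in\mathcal P$, and suppose that $\Pr_{b\sim F}[O\in\mathcal N(b,y)]\ge p$ whenever $y(O)\ge p$. Then there is a symmetric equilibrium in which each agent takes $O$ with probability at least $p$.*

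*Proof.* Let $Q$ be the compact convex set of distributions $y$ on $\mathcal P$ with $y(O)\ge p$. Let $\Psi(y)$ be the set of $y'\in Q$ induced by strategies that almost surely choose from $\mathcal N(b,y)$. For $y\in Q$, the hypothesis makes $\Psi(y)$ nonempty.

By the fractional form of Hall's theorem, a distribution $y'\in Q$ lies in $\Psi(y)$ exactly when

$$y'(\mathcal A)\ \ge\ \Pr_b[\mathcal N(b,y)\subseteq\mathcal A]\qquad\text{for all }\mathcal A\subseteq\mathcal P .$$

So $\Psi(y)$ is convex. Perceived costs are continuous in $y$, so for each $b$ the condition $\mathcal N(b,y)\subseteq\mathcal A$ is open in $y$. By Fatou's lemma the right-hand side is lower semicontinuous, and hence $\Psi$ has a closed graph. Kakutani's theorem gives a distribution $y\in\Psi(y)$, and a strategy that induces it is the required equilibrium. ∎
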